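\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\enc}{g_e^{(n)}}
\newcommand{\Dmax}{\mathcal{D}_{\max}}

\begin{document}

\title{Superposition Saves No Channel Uses in Exact Computation of Generic Functions with Continuous Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned functional compression has sensors encode their observations with neural networks, so that a router can evaluate a target function from the output of a Gaussian Multiple Access Channel (GMAC). We determine how many channel uses this architecture needs to represent every continuous scalar target exactly. Let $N\ge2$ sensors each encode one observation from a cube, and let the dimensions $M_1,\dots,M_N$ of the cubes sum to $M$. The answer is $M$, the cost of sending the raw data. The lower bound allows continuous encoders tailored to the target, an arbitrary decoder and a noiseless channel, and it holds for almost every polynomial target of degree $4M+2$. For sensors of dimension $d$, it raises the known bound $(N-1)d$ to the optimal $Nd$. The proof examines the difference of the transmitted signals in place of their sum. We also study approximation with worst-case error. If the encoders must work for all positive path gains, a fixed target has a constant error floor whenever fewer than $M$ channel uses are available. With unit gains we prove a floor for up to $M-\min_n M_n$ channel uses. This last bound is sharp when some sensor is scalar, and we leave its sharpness open otherwise.
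\end{abstract}

\begin{IEEEkeywords}
Distributed Functional Compression, Gaussian Multiple Access Channel, Nomographic Functions, Lower Bounds.
\end{IEEEkeywords}

\section{Introduction}
A network of wireless sensors often needs only one number from all the data it collects. When the sensors transmit together, the channel adds their signals, and a sum or a geometric mean can be delivered in one channel use. Saidutta, Abdi and Fekri \cite{saf} carry this idea to targets with no convenient form by training a neural encoder at each sensor and a neural decoder at an edge router. They argue from the Kolmogorov--Arnold theorem that, without noise, this architecture can realize every continuous target. They put the cost at $\sum_n M_n$ transmissions, where $M_n$ is the dimension observed by node $n$, and cite Ostrand \cite{ostrand} for this figure.

That many transmissions suffice, since they can carry the raw data. However, Ostrand's theorem is an existence result and gives no lower bound. The router wants a single real number and the encoders are trained for that number, so there appears to be room for a large saving. We therefore ask, ``If the encoders are continuous but may be designed for the target, can superposition always save a channel use?'' For exact computation we show that it cannot. The figure in \cite{saf} is optimal, and generic targets require it.

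\subsection{Related Work}

\noindent\textbf{Nomographic Functions and Computation over the Air:}
Write $M=\sum_nM_n$. The superposition theorems \cite{kolmogorov,ostrand} lead to schemes with $2M+1$ channel uses; see \cite{gbs} for their use in sensor networks. Sternfeld's matching bound \cite{sternfeld} assumes target-independent encoders and an additive decoder. With discontinuous encoders and no noise, one channel use suffices \cite{buck79}. With continuous encoders it does not \cite{arnold,buck82}. Razavikia \cite{razavikia} recently characterized the continuous encoders that compute certain functions of two moments in two real channel uses. Abelson \cite{abelson} proved lower bounds for smooth messages on separate links. For finite alphabets, separating communication from computation is optimal for most pairs of a target and a channel function \cite{knd}.

\noindent\textbf{Latent Dimension of Sum Pooling:}
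Wagstaff et al.\ \cite{wagstaff} proved that $N$ scalar inputs sharing one encoder need $N$ latent dimensions for universal approximation. The closest work to ours is that of Syed, Nambiar and Siegel \cite{sns}. Their indexed $1$-Janossy model is the noiseless GMAC with $M_n=d$. They prove that uniform approximation, and hence exact computation, needs $(N-1)d$ dimensions. They also note that the bound $Nd$ is elementary for fixed encoders or targets with $Nd$ outputs. For scalar targets and target-dependent encoders, their method spends one whole input as a label and so stops short of $Nd$. With two sensors the loss is a factor of two.

\subsection{Contributions}
All results concern $N\ge2$ nodes, scalar targets on a product of cubes, and continuous encoders that process one observation at a time.
\begin{enumerate}
\item We prove that exact computation of a generic target needs $M$ channel uses, on the GMAC as on orthogonal channels (Theorem~\ref{th:exact}). The bound holds on every sub-box of the inputs and for explicit polynomials.
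\item We prove that $M$ is also the threshold for uniform approximation when the encoders must serve all positive path gains (Theorem~\ref{th:gains}).
\item For uniform approximation with unit gains, we prove the bound $M-\min_nM_n+1$ (Theorem~\ref{th:unit}). It is optimal if some node observes a scalar. Otherwise a gap of $\min_nM_n-1$ remains.
\end{enumerate}

\noindent\emph{Notations:} Bold letters are vectors. A fiber of a map is the preimage of a point. $\mathcal{P}_k$ is the space of real polynomials of degree at most $k$, with Lebesgue measure on the coefficients.

\section{Sensor--Router Setup for Functional Compression}
Node $n\in\{1,\dots,N\}$ observes $\bx_n\in[0,1]^{M_n}$, where $M_n\ge1$, and transmits $\enc(\bx_n)$. The router applies a decoder $g_d$ to its received signal to estimate $\F(\bx)$. Here $\bx=(\bx_1,\dots,\bx_N)$, and the target $\F:[0,1]^M\to\R$ is continuous. We use the two channels of \cite{saf}. In both, $\bm{Z}$ is independent Gaussian noise with covariance $\sigma^2\bm{I}$, $\sigma\ge0$.

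\subsubsection{Orthogonal AWGN channels}
Encoder $n$ takes values in $\R^{K_n}$. The router receives the concatenation of the $N$ signals plus $\bm{Z}$.

\subsubsection{Gaussian MAC}
All encoders take values in $\R^K$, where $K$ is the number of channel uses. The router receives
\begin{equation}
\hat{\bm{Y}}=\sum_{n=1}^N a_n\,\enc(\bx_n)+\bm{Z}.
\end{equation}
The path gains $a_n$ equal $1$, as in \cite{saf}, unless stated otherwise.

Two inputs \emph{collide} if they give the same noiseless channel output. A \emph{box} is a product of closed intervals of positive length inside $[0,1]^M$. The encoders \emph{compute} $\F$ on a box if colliding inputs in that box have equal target values. Equivalently, some decoder, however irregular, recovers $\F$ there without noise.

With noise, we measure performance by
\begin{equation}
\Dmax=\inf_{g_d}\ \sup_{\bx}\ \mathbb{E}_{\bm{Z}}\big[(\F(\bx)-g_d(\hat{\bm{Y}}))^2\big].
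\end{equation}
The infimum is over measurable decoders, which may depend on the gains and on $\sigma$. Colliding inputs induce the same law of $\hat{\bm{Y}}$. Averaging their two errors gives
\begin{equation}
\Dmax\ge\tfrac14\big(\F(\bx)-\F(\bx')\big)^2\qquad\text{whenever $\bx$ and $\bx'$ collide.}
\label{eq:twopoint}
\end{equation}

With $K=M$, each node can send a scaled copy of $\bx_n$ in its own coordinates. This is the orthogonal subspace construction from the first training stage of \cite{saf}, with no compression. It can be scaled to any positive power budget, and it computes every target for all positive gains. For a Lipschitz target it gives $\Dmax=O(\sigma^2)$. Our lower bounds impose no power constraint.

\section{A Tale of Two Signs}
Split the nodes into two nonempty groups. Collect their observations in $\bu\in U=[0,1]^p$ and $\bw\in W=[0,1]^q$, where $p+q=M$. Let $\alpha(\bu)$ and $\beta(\bw)$ be the sums of the encoders in the two groups.

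If $K<M$, the sum $\alpha(\bu)+\beta(\bw)$ has an infinite fiber. That alone is no obstruction, because the fiber may lie in a level set of $\F$. Indeed, $r$ points of such a fiber impose only $r-1$ equations on $\F$. We look instead at a fiber of the difference $\alpha(\bu)-\beta(\bw)$, and use
\begin{equation}
\alpha(\bu)-\beta(\bw)=\alpha(\bu')-\beta(\bw')
\iff
\alpha(\bu)+\beta(\bw')=\alpha(\bu')+\beta(\bw).
\label{eq:exchange}
\end{equation}
Now $r$ points impose $\binom r2$ equations on $\F$, while having only $rM$ coordinates. From here on $r=2M+2$, so that $\binom r2>rM$.

The identity \eqref{eq:exchange} is standard in additive combinatorics, where it shows that sums and differences have the same additive energy \cite{taovu}. The Thomsen condition for scalar additive representations exploits commutativity in a related way \cite{debreu}.

\subsection{Exact computation}
We call $\F$ \emph{hard} if it satisfies the following for every split into two nonempty groups.
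\begin{itemize}
\item \textbf{Assumption 1.} If $\bu\ne\bu'$, then $\F(\bu,\cdot)$ and $\F(\bu',\cdot)$ do not agree throughout any nonempty open subset of $W$. The same holds with the groups interchanged.
\item \textbf{Assumption 2.} For all distinct $\bu_1,\dots,\bu_r$ and all distinct $\bw_1,\dots,\bw_r$, the $r\times r$ matrix $[\F(\bu_i,\bw_j)]$ is not symmetric.
\end{itemize}

\begin{theorem}\label{th:exact}
Let $N\ge2$. If continuous encoders compute a hard target on some box, then $K\ge M$ on the GMAC, and $K_n\ge M_n$ for all $n$ on orthogonal channels. For every $k\ge4M+2$, the following targets are hard:
\begin{enumerate}
\item[(a)] $\F_0+Q$, for any fixed Lipschitz $\F_0$ and almost every $Q\in\mathcal{P}_k$;
\item[(b)] every $Q\in\mathcal{P}_k$ whose $\binom{M+k}{k}$ coefficients are algebraically independent over $\mathbb{Q}$, for example $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$, with one prime per monomial;
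\item[(c)] every member of a dense $G_\delta$ subset of $C([0,1]^M)$.
\end{enumerate}
Hence, on either channel, exactly $M$ channel uses are needed to compute all continuous scalar targets with continuous encoders.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Neither hypothesis can be dropped. A single node can transmit $\F$ itself, and discontinuous encoders can interleave digits in one channel use. Since the theorem is local, it does cover encoders that switch between finitely many continuous maps on polyhedral regions.

\subsection{Consequences for learned encoders}
Theorem~\ref{th:exact} leaves a residual distortion that no decoder and no increase in signal-to-noise ratio can remove. For neural encoders this also applies to the average distortion, which is the training objective in \cite{saf}.

\begin{corollary}\label{cor:mse}
Let $N\ge2$, let $\F$ be hard, and fix continuous GMAC encoders with $K<M$. There is an $\varepsilon>0$, depending on $\F$ and the encoders, such that $\Dmax\ge\varepsilon$ for all $\sigma$. Suppose further that the source has a density, and that on some box the density is positive and the encoders are $C^1$. Then the average mean squared error also has a positive lower bound that is independent of $\sigma$ and the decoder.
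\end{corollary}

Finite ReLU networks are $C^1$ on some box. Next, consider a target that begins with a linear layer. Its pre-activations can be summed over the air, and generically no nonlinear encoder does better.

\begin{corollary}\label{cor:layer}
Let $A_n\in\R^{h\times M_n}$, with at least two of these matrices nonzero, and let $\rho=\operatorname{rank}[A_1\ \cdots\ A_N]\ge2$. Let $k\ge4\rho+2$. For almost every $Q\in\mathcal{P}_k$ on $\R^h$, the least $K$ for which continuous GMAC encoders compute $Q(\sum_nA_n\bx_n)$ on $[0,1]^M$ is $\rho$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Approximate Computation}
The constant in Corollary~\ref{cor:mse} depends on the encoders, so it does not rule out a sequence of encoders with vanishing error. We now give floors that hold for all continuous encoders at once.

\subsection{Gains unknown to the sensors}
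Sensors without channel knowledge must use the same encoders whatever the path gains are. The threshold is then $M$ again, even if the router knows the gains.

\begin{theorem}\label{th:gains}
Let $N\ge2$. There is a Lipschitz target $\F:[0,1]^M\to[0,1]$ with the following property. For any continuous GMAC encoders with $K<M$, there are gains $a_1,\dots,a_N>0$ under which two inputs with $|\F(\bx)-\F(\bx')|\ge1/3$ collide. For these gains, $\Dmax\ge1/36$ at every noise level.
\end{theorem}

The proof is in Appendix~\ref{app:gains}. To make \eqref{eq:exchange} robust, we need a fiber of the difference along which both $\bu$ and $\bw$ move far. A covering argument shows that one appears as the ratio of the two groups' gains runs from $0$ to $\infty$. The bad ratio depends on the encoders, and we do not bound it.

\subsection{Unit gains}
\begin{theorem}\label{th:unit}
Let $N\ge2$. There is a continuous target $\F:[0,1]^M\to[0,1]$ such that, for any continuous GMAC encoders with unit gains and $K\le M-\min_nM_n$, an input with $\F=0$ collides with an input with $\F=1$. Thus $\Dmax=1/4$ at every noise level, the value attained by always answering $1/2$.
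\end{theorem}

The proof is in Appendix~\ref{app:unit}. It takes from \cite{sns} the device of using one node as a label. It gains a dimension by also letting that node move within the Borsuk--Ulam argument.

\begin{remark}
If $\min_nM_n=1$, Theorem~\ref{th:unit} covers every $K<M$. If $\min_nM_n\ge2$, we do not know whether every continuous target can be uniformly approximated with unit gains for some $K$ with $M-\min_nM_n<K<M$.
\end{remark}

\subsection{Theoretical comparison}
Table~\ref{tab:compare} compares the bounds for nodes of equal dimension. In the four-sensor geometry of \cite{saf}, each node sees a $16\times16$ color patch, so $d=768$. The bound for exact universality rises from $2304$ to the optimal $3072$. The good classification accuracy reported there with very few channel uses concerns average performance on one task and data distribution, and is consistent with these bounds. The experiments with overlapping patches fall outside our product model.

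\begin{table}[h]
\centering
\caption{Lower bounds on $K$ for universality when $M_n=d$. In each row $K=Nd$ suffices.}
\label{tab:compare}
\begin{tabular}{|l||c|c|}
\hline
Requirement & Implied by \cite{sns} & This paper\\
\hline\hline
Exact computation, unit gains & $(N-1)d$ & $Nd$\\
\hline
Uniform approximation, all positive gains & $(N-1)d$ & $Nd$\\
\hline
Uniform approximation, unit gains & $(N-1)d$ & $(N-1)d+1$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We showed that two or more sensors with continuous encoders need as many channel uses to compute a generic scalar function exactly as to send their observations. The reason is that a fiber of the difference of two signals forces a matrix of target values to be symmetric, and a generic target has no large matrix of this kind. The same idea gave a constant worst-case error floor below this threshold when the path gains are arbitrary. For approximation with unit gains, we found the threshold when some sensor is scalar and left a gap of $\min_nM_n-1$ in general.

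\appendices

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}
We use Hurewicz's theorem on maps that lower dimension \cite[Ch.~VI]{hw}: a continuous map from an $m$-dimensional cube to $\R^K$, with $K<m$, has a fiber of dimension at least $m-K$. In particular, that fiber is infinite.

\begin{lemma}\label{lem:exchange}
Let $\F$ be hard, and let $\alpha+\beta$ compute $\F$ on a box. Then every fiber of $(\bu,\bw)\mapsto\alpha(\bu)-\beta(\bw)$ in that box has at most $r-1$ points. No regularity of $\alpha$ or $\beta$ is required.
\end{lemma}
\begin{proof}
If $\alpha(\bu)=\alpha(\bu')$, then $(\bu,\bw)$ and $(\bu',\bw)$ collide for every $\bw$ in the box. Assumption~1 gives $\bu=\bu'$. So $\alpha$ is injective on the box, and likewise $\beta$.

Suppose a fiber contains distinct points $(\bu_i,\bw_i)$, $1\le i\le r$. If $\bu_i=\bu_j$, then $\beta(\bw_i)=\beta(\bw_j)$, so $\bw_i=\bw_j$ and $i=j$. Thus the $\bu_i$ are distinct, and by the same argument so are the $\bw_i$. By \eqref{eq:exchange}, $(\bu_i,\bw_j)$ and $(\bu_j,\bw_i)$ collide. Both lie in the box, so
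\[
\F(\bu_i,\bw_j)=\F(\bu_j,\bw_i)\qquad\text{for all } i,j.
\]
This contradicts Assumption~2.
\end{proof}

The next lemma is a standard dimension count, of the kind used in \cite{syc}.

\begin{lemma}\label{lem:null}
Let $\Theta\subset\R^a$ be bounded. For $\theta\in\Theta$, let $L(\theta)$ be a $b\times s$ matrix of rank $b$ and let $c(\theta)\in\R^b$, both Lipschitz in $\theta$. If $b>a$, then
$\{z\in\R^s: L(\theta)z=c(\theta)\text{ for some }\theta\in\Theta\}$
has measure zero.
\end{lemma}
\begin{proof}
Fix a set $I$ of $b$ columns and an integer $j\ge1$. Consider the solutions with $|\det L_I(\theta)|\ge1/j$ and $\|z_{I^c}\|\le j$. By Cramer's rule, $z$ is a Lipschitz function of $(\theta,z_{I^c})$. These solutions therefore lie in a Lipschitz image of a subset of $\R^{a+s-b}$, which is null because $a+s-b<s$. Countably many pairs $(I,j)$ cover all solutions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
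\textbf{Lower bounds:} On the GMAC, Lemma~\ref{lem:exchange} gives a continuous map from an $M$-dimensional box to $\R^K$ with finite fibers. Hurewicz's theorem gives $K\ge M$. On orthogonal channels, apply Assumption~1 with node $n$ alone in the first group. It shows that $\enc$ is injective on the box, so $K_n\ge M_n$.

\textbf{Part (a):} Put $\F=\F_0+Q$, and fix one of the finitely many splits. Given at most $r$ distinct points, a product of at most $r-1$ affine functions can be made $1$ at any chosen point and $0$ at the others. Multiply such a polynomial in $\bu$ by one in $\bw$. Since $k\ge2r-2$, it follows that polynomials in $\mathcal{P}_k$ take arbitrary prescribed values on any grid $\{\bu_i\}\times\{\bw_j\}$ with at most $r$ points per side.

If Assumption~2 fails, then for some distinct $\bu_i$ and distinct $\bw_i$,
\[
Q(\bu_i,\bw_j)-Q(\bu_j,\bw_i)=\F_0(\bu_j,\bw_i)-\F_0(\bu_i,\bw_j),\qquad 1\le i<j\le r.
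\]
By the interpolation property, these linear equations in $Q$ have rank $\binom r2$. They depend in a Lipschitz way on $rM<\binom r2$ bounded parameters. By Lemma~\ref{lem:null}, such $Q$ form a null set.

If the first half of Assumption~1 fails, there are distinct rational points $\bw_1,\dots,\bw_r$ and a pair $\bu\ne\bu'$ with
\begin{equation}
\F(\bu,\bw_j)=\F(\bu',\bw_j),\qquad 1\le j\le r.
\label{eq:sep}
\end{equation}
For fixed $\bw_j$, these are $r$ independent linear equations in $Q$ with $2p<r$ parameters. Lemma~\ref{lem:null} again gives a null set, and there are countably many rational tuples. The second half is symmetric.

\textbf{Part (b):} Let $E\subset\mathcal{P}_k$ be the set of polynomials that are not hard. It is null by (a). Two polynomials that agree on an open set agree everywhere, so $E$ is defined by a first-order formula over the reals with rational coefficients. By the Tarski--Seidenberg theorem, membership of $Q$ in $E$ is decided by the signs of finitely many nonzero rational polynomials in the coefficients of $Q$. If those coefficients are algebraically independent, none of these polynomials vanishes, so the signs are constant near $Q$. Were $Q$ in $E$, then $E$ would contain an open set, which is impossible.

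Square roots of distinct primes are linearly independent over $\mathbb{Q}$. By the Lindemann--Weierstrass theorem, their exponentials are algebraically independent.

\textbf{Part (c):} Fix a split and an integer $\ell\ge1$. Consider the targets that satisfy Assumption~2 for all tuples with $\|\bu_i-\bu_j\|\ge1/\ell$ and $\|\bw_i-\bw_j\|\ge1/\ell$ for $i\ne j$. For each tuple of distinct rational $\bw_j$, consider also the targets for which \eqref{eq:sep} has no solution with $\|\bu-\bu'\|\ge1/\ell$, and the analogous sets with the groups interchanged. Each of these countably many sets is open by compactness. Each is dense by the proof of (a), because Lipschitz functions are dense and $Q$ can be taken arbitrarily small. By Baire's theorem their intersection is a dense $G_\delta$, and all its members are hard.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:mse} and~\ref{cor:layer}}\label{app:cor}
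\begin{proof}[Proof of Corollary~\ref{cor:mse}]
Theorem~\ref{th:exact} gives colliding inputs with different target values, so the first claim follows from \eqref{eq:twopoint}.

For the second, let $\Phi(\bx)=\sum_n\enc(\bx_n)$ and let $\bm{X}$ be the source. Independent noise cannot lower the minimum mean squared error. The error is therefore at least $\mathbb{E}[\operatorname{Var}(\F(\bm{X})\mid\Phi(\bm{X}))]$. Suppose this is zero. Then $\F=\psi\circ\Phi$ almost everywhere on the given box, for some measurable $\psi$.

Take an interior point of the box where the rank of $D\Phi$ is largest among interior points. The rank is constant nearby. The constant rank theorem gives $C^1$ coordinates $(y,z)$ on a product neighborhood in which $\Phi$ is an injective function of $y$ alone. By Fubini's theorem, $\F(y,z)=\F(y,z')$ for almost all $(y,z,z')$. By continuity this holds for all of them. The encoders thus compute $\F$ on a small box, contradicting Theorem~\ref{th:exact}.
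\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:layer}]
Sending each $A_n\bx_n$ in a basis of the joint column space uses $K=\rho$.

Conversely, some two columns belonging to different nodes are linearly independent. Otherwise, since two of the matrices are nonzero, all columns would be parallel and $\rho=1$. Extend these two to a basis of $\rho$ columns, and set all other input coordinates to zero. This leaves a problem of total dimension $\rho$ with at least two nodes. Its target is $Q\circ T$ for an injective linear map $T:\R^\rho\to\R^h$. The linear map $Q\mapsto Q\circ T$ is onto the polynomials of degree at most $k$ on $\R^\rho$, so preimages of null sets are null. By Theorem~\ref{th:exact}(a), $Q\circ T$ is hard for almost every $Q$, and then $K\ge\rho$.
\end{proof}

\section{Proof of Theorem~\ref{th:gains}}\label{app:gains}
Fix a split. Call a set \emph{$u$-wide} if, for some coordinate $u_k$ of $\bu$, it meets both faces $\{u_k=0\}$ and $\{u_k=1\}$. Define \emph{$w$-wide} in the same way. We use three standard facts.
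\begin{itemize}
\item A compact subset of $\R^j$ has finite covers by arbitrarily small open sets, with no point in more than $j+1$ of them \cite{hw}.
\item A sequence of nonempty compact connected subsets of a cube has a subsequence converging, in the Hausdorff metric, to a compact connected set.
\item (Poincar\'e--Miranda \cite{kulpa}.) A continuous $f:[0,1]^j\to\R^j$ has a zero if, for each $i$, $f_i\le0$ on the face $\{z_i=0\}$ and $f_i\ge0$ on the face $\{z_i=1\}$.
\end{itemize}
The first lemma is a two-group variant of Lebesgue's covering theorem.

\begin{lemma}\label{lem:wide}
Let $H:U\times W\times[0,1]\to\R^K$ be continuous, with $K<p+q$. Suppose that no fiber of $H(\cdot,\cdot,0)$ is $u$-wide and no fiber of $H(\cdot,\cdot,1)$ is $w$-wide. Then for some $t\in(0,1)$, a fiber of $H(\cdot,\cdot,t)$ contains a connected set that is both $u$-wide and $w$-wide.
\end{lemma}
\begin{proof}
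Suppose not. Let $\Omega=U\times W\times[0,1]$ and $G=(H,t):\Omega\to\R^{K+1}$. There is an $\varepsilon\in(0,1)$ such that every connected $S\subset\Omega$ with $\operatorname{diam}G(S)<\varepsilon$ satisfies:
\begin{enumerate}
\item[(i)] $S$ is not both $u$-wide and $w$-wide;
\item[(ii)] if $S$ meets $\{t=0\}$, it is not $u$-wide;
\item[(iii)] if $S$ meets $\{t=1\}$, it is not $w$-wide.
\end{enumerate}
Otherwise, take violating sets with $\operatorname{diam}G(S)\to0$. Along a subsequence they violate the same condition through the same faces, and their closures converge. The limit is connected, lies in one fiber of $G$, and meets those faces. This contradicts either the hypotheses or our supposition.

Cover $G(\Omega)$ by open sets of diameter less than $\varepsilon$, with no point in more than $K+2$ of them. The connected components of their preimages are open in $\Omega$. Choose finitely many components $S_1,\dots,S_J$ that cover $\Omega$. No point lies in more than $K+2$ of them.

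By (i), we can give each $S_j$ a type, $u$ or $w$, so that sets of type $u$ are not $u$-wide and sets of type $w$ are not $w$-wide. As $\varepsilon<1$, no $S_j$ meets both $\{t=0\}$ and $\{t=1\}$. By (ii) and (iii), we can give type $u$ to all sets meeting $\{t=0\}$ and type $w$ to all sets meeting $\{t=1\}$.

For $S_j$ of type $u$, choose $\bm{\xi}_j\in\R^p$ whose $k$th entry is negative if $S_j$ meets $\{u_k=0\}$ and positive if it meets $\{u_k=1\}$. These conditions are consistent and open. We may therefore also require that any $p$ or fewer of the $\bm{\xi}_j$ be linearly independent. Choose $\bm{\eta}_j\in\R^q$ for the sets of type $w$ in the same way. With a partition of unity $(\lambda_j)$ subordinate to the cover, define $f:\Omega\to\R^{p+q+1}$ by
\[
f=\sum_{j\text{ of type }u}\lambda_j\,(\bm{\xi}_j,\bm{0},-1)+\sum_{j\text{ of type }w}\lambda_j\,(\bm{0},\bm{\eta}_j,1).
\]
This map meets the Poincar\'e--Miranda conditions, so it vanishes at some point $z$. By the last coordinate, each type has total weight $1/2$ at $z$. The first $p$ coordinates then give a nontrivial linear dependence among the $\bm{\xi}_j$ with $\lambda_j(z)>0$. So $z$ lies in at least $p+1$ sets of type $u$. Likewise it lies in at least $q+1$ sets of type $w$. Hence $p+q+2\le K+2$, a contradiction.
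\end{proof}

\begin{lemma}\label{lem:random}
There is a Lipschitz $\F:U\times W\to[0,1]$ with these properties.
\begin{enumerate}
\item[(a)] If $\bu,\bu'$ lie on opposite faces of $U$, then $|\F(\bu,\bw)-\F(\bu',\bw)|=1$ for some $\bw$. The same holds with the groups interchanged.
\item[(b)] Every connected set that is both $u$-wide and $w$-wide contains points $(\bu,\bw)$ and $(\bu',\bw')$ with $|\F(\bu,\bw')-\F(\bu',\bw)|\ge1/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s$ be a large integer, $m=5s$ and $\gamma=2^{-2^M}$. Divide $[0,1]^M$ into closed cubical cells of side $1/m$. Put independent fair bits at the vertices, and let $\F$ be their multilinear interpolant. Then $\F$ is $m$-Lipschitz in each coordinate.

\textbf{Property (a):} Points on opposite faces of $U$ lie in disjoint cells of $U$. Fix two such cells and a vertex $\bw$ of the grid on $W$. With probability $2^{-2^{p+1}}\ge\gamma$, the function $\F(\cdot,\bw)$ is $1$ on the first cell and $0$ on the second. These events are independent over the more than $m$ vertices $\bw$. Counting both groups, (a) fails with probability at most $2m^{2M}(1-\gamma)^m$.

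\textbf{Property (b):} Let $\Gamma$ be the finer grid of spacing $1/(6Mm)$. A \emph{test} consists of indices $k,l$ and points $(\bu_i,\bw_i),(\bu'_j,\bw'_j)\in\Gamma$, $1\le i,j\le s$, such that the $k$th coordinate of $\bu_i$ is $i/s$ and the $l$th coordinate of $\bw'_j$ is $j/s$. For $e=(i,j)$, put
\[
P_e=(\bu_i,\bw'_j),\qquad R_e=(\bu'_j,\bw_i).
\]
The test \emph{passes} if $|\F(P_e)-\F(R_e)|\ge1/2$ for some $e$.

Fix a test, and choose a cell $c(z)$ containing each of these points $z$. The $P_e$ are at least $5/m$ apart in the maximum norm. So the cells $c(P_e)$ are disjoint, and any cell meets at most one of them. Draw an arc $e\to e'$ when $c(R_e)$ meets $c(P_{e'})$. Every out-degree is at most one. A loop at $(i,j)$ forces the $k$th coordinate of $\bu'_j$ to lie within $2/m$ of $i/s$, which happens for at most one $i$ per $j$.

Delete the indices with loops, leaving at least $s(s-1)$. Every remaining subgraph has no more edges than vertices, so it has a vertex of degree at most two. The graph is therefore $3$-colorable. Its largest color class $I$ has $|I|\ge s(s-1)/3$, and $c(R_e)\cap c(P_{e'})=\emptyset$ for all $e,e'\in I$.

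Condition on all bits outside the cells $c(P_e)$, $e\in I$. This fixes $\F(R_e)$ for every $e\in I$. Choose $b_e\in\{0,1\}$ with $|b_e-\F(R_e)|\ge1/2$. Independently for each $e\in I$, all vertices of $c(P_e)$ carry the bit $b_e$ with probability $\gamma$, and then the test passes. By a union bound, some test fails with probability at most
\[
M^2(6Mm+1)^{2sM}(1-\gamma)^{s(s-1)/3}.
\]
Both failure bounds tend to zero as $s\to\infty$. Fix an $\F$ that satisfies (a) and passes every test.

Let $C$ be connected, $u$-wide and $w$-wide. Some coordinate $u_k$ and some coordinate $w_l$ take every value in $[0,1]$ on $C$. Choose points of $C$ with $u_k=i/s$ and points of $C$ with $w_l=j/s$, for $1\le i,j\le s$. Round every coordinate to the nearest value in the grid $\Gamma$. The values $i/s$ and $j/s$ do not move, so the result is a test. Rounding moves each coordinate by at most $1/(12Mm)$, and so changes each $\F(P_e)$ and $\F(R_e)$ by at most $1/12$. Since the test passes, some pair of the original points gives a gap of at least $1/2-1/6=1/3$.
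\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gains}]
Take $\F$ from Lemma~\ref{lem:random}. If $\alpha$ takes the same value at points on opposite faces of $U$, property (a) gives a collision with gap $1$ at unit gains. The same applies to $\beta$.

Otherwise $H(\bu,\bw,t)=(1-t)\alpha(\bu)-t\beta(\bw)$ satisfies the hypotheses of Lemma~\ref{lem:wide}. For some $t\in(0,1)$, it is constant on a connected set that is both $u$-wide and $w$-wide. Take $(\bu,\bw)$ and $(\bu',\bw')$ in this set from property (b). As in \eqref{eq:exchange},
\[
(1-t)\alpha(\bu)+t\beta(\bw')=(1-t)\alpha(\bu')+t\beta(\bw).
\]
Give gain $1-t$ to the nodes of the first group and gain $t$ to the others. Then $(\bu,\bw')$ and $(\bu',\bw)$ collide, and their target values differ by at least $1/3$. The bound on $\Dmax$ follows from \eqref{eq:twopoint}.
\end{proof}

\section{Proof of Theorem~\ref{th:unit}}\label{app:unit}
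We use the Borsuk--Ulam theorem \cite{matousek}: a continuous odd map from the sphere $S^p$ to $\R^K$, with $K\le p$, has a zero.

\begin{proof}
Let the second group be one node of smallest dimension, so that $p=M-\min_nM_n\ge K$. The target will depend on just one coordinate $w$ of that node, and we hold its other coordinates fixed. Rescale so that $\bu\in[-1,1]^p$ and $w\in[-1,1]$.

Choose distinct labels $w_{k,\theta}\in[-1,0)$ for $1\le k\le p$ and $\theta\in\{-1,-\frac12,0\}$. Define
\begin{align*}
E_0&=\{(\bm{0},0)\}\ \cup\ \bigcup_{k,\theta}\{(\bu,w_{k,\theta}):u_k\le\theta\},\\
E_1&=\{(\bu,w):w\ge0,\ \max(\|\bu\|_\infty,w)=1\}\ \cup\ \bigcup_{k,\theta}\{(\bu,w_{k,\theta}):u_k\ge\theta+\tfrac12\}.
\end{align*}
These sets are compact and disjoint. The target
\[
\F=\frac{\operatorname{dist}(\cdot,E_0)}{\operatorname{dist}(\cdot,E_0)+\operatorname{dist}(\cdot,E_1)}
\]
is continuous, and it equals $0$ on $E_0$ and $1$ on $E_1$.

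The boundary of $[-1,1]^p\times[-2,2]$ is a centrally symmetric $p$-sphere. On it, define
\[
G(\bu,t)=
\begin{cases}
\alpha(\bu)+\beta(t-1)-\alpha(\bm{0})-\beta(0), & t\ge1,\\
\alpha\big(\tfrac{1+t}{2}\bu\big)-\alpha\big(-\tfrac{1-t}{2}\bu\big), & |t|\le1,\\
\alpha(\bm{0})+\beta(0)-\alpha(-\bu)-\beta(-t-1), & t\le-1.
\end{cases}
\]
The formulas agree at $t=\pm1$, and $G(-\bu,-t)=-G(\bu,t)$. Hence $G$ has a zero $(\bu,t)$, and we may assume $t\ge0$.

\textbf{Case (1): $t\ge1$.} The input $(\bu,t-1)$ collides with $(\bm{0},0)\in E_0$. It lies in $E_1$, because $\|\bu\|_\infty=1$ or $t=2$.

\textbf{Case (2): $t<1$.} Here $\|\bu\|_\infty=1$, and $\alpha$ agrees at two points whose difference is $\bu$. Name them $\bu'$ and $\bu''$ so that $u''_k=u'_k+1$ for some $k$. Then $u'_k\in[-1,0]$. Let $\theta$ be the least element of $\{-1,-\frac12,0\}$ with $\theta\ge u'_k$. We have $\theta+\frac12\le u''_k$. So $(\bu',w_{k,\theta})\in E_0$ collides with $(\bu'',w_{k,\theta})\in E_1$.

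In both cases \eqref{eq:twopoint} gives $\Dmax\ge1/4$, and the constant decoder $1/2$ attains this value.
\end{proof}

\end{document}
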